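\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}

\title{Counterfactual Learning with Gibbs Policies:\\ Degeneracies and Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reweighted propensity scoring objectives are maximized by policies that discard all logged outputs except the best ones. We determine when a Gibbs model with $d$ weights and $K$ candidates per input can approach this degenerate state. For Gaussian features, noisy continuous rewards and fixed $K$, degeneracy lasts up to log size of order $d\min(1+\beta,\sqrt d)^{K-1}$, where $\beta$ is the inverse temperature of the logging policy. For growing $K$ we prove sharp thresholds, including $\frac12Kd\ln\ln K$ under uniform logging and an exponential one under deterministic logging. With binary rewards and deterministic logging, maximizing even the doubly controlled objective with an exact reward model can lead to the worst possible policy.
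\end{abstract}

\section{Introduction}

A deployed translation system receives feedback only on the translations it shows, and it usually shows the one it scores highest. Learning from such a log requires an estimate of how other systems would have performed. The reweighted, or self-normalized, propensity scoring estimator was proposed by \citet{SJ} as a remedy for overfitting to propensities. \citet{LSR} applied it to Gibbs models of translation under deterministic logging, and combined it with a reward model in a doubly controlled objective. \citet[Theorem 2]{LGR} then showed that reweighting has a degeneracy of its own. The objective is maximal whenever some logged output of highest reward has positive probability and all logged outputs of lower reward have probability zero. They argued informally that double control avoids the resulting harm.

That theorem treats the probabilities of the logged outputs as free variables. A Gibbs model ties them together through a weight vector that is typically much shorter than the log. Later negative results do not settle this case. \citet{BWRB} prove regret lower bounds on the training inputs for interpolating policy classes, and on new inputs for nearest neighbour rules. \citet{SSJ} construct rewards on which the unnormalized estimator fails when the logging policy has deficient support.

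The purpose of this paper is to determine when the degeneracy occurs inside the Gibbs model and what it does to the learned policy. Theorem~\ref{thm:crit} gives a necessary and sufficient condition for any log. Theorems~\ref{thm:fixed}--\ref{thm:det} locate the log size at which degeneracy ends for Gaussian features (Table~\ref{tab}). This size can be exponential in the number of weights. Theorem~\ref{thm:rev} drops the Gaussian assumption and shows that, with or without double control, the learned policy can converge to the reverse of the logging system.

\begin{table}[h]
\centering
\caption{Log size at which degeneracy ends. The last three rows have $K\to\infty$, under the growth conditions stated in the theorems.}
\label{tab}
\begin{tabular}{lll}
\toprule
Logging & Threshold & Precision\\
\midrule
any $\beta\in[0,\infty]$, $K$ fixed & $d\min(1+\beta,\sqrt d)^{K-1}$ & order of magnitude\\
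uniform, $\beta=0$ & $\frac12Kd\ln\ln K$ & factor $1+o(1)$\\
fixed $\beta\in(0,\infty)$ & $\frac14Kd\,e^{\beta\sqrt{2\ln K}+\beta^2/2}\ln\ln K$ & factor $1+o(1)$\\
deterministic, $\beta=\infty$ & $\exp\big(\frac d2(1-\frac{\ln d}{\ln K})\big)$ & factor $e^{o(d)}$\\
\bottomrule
\end{tabular}
\end{table}

For two candidates, parts of this picture correspond to known results in other terms. The scale $d(1+\beta)$ is that of linear separability in logistic regression \citep{Cover,CS,CLM}. The scale $d^{3/2}$ is that of the expected number of extreme rays of a large random cone in a half-space \citep{KMTT,Kab}. For $K\ge3$ the constraint that a logged output is not ranked first is non-convex, and these results do not apply. To our knowledge the thresholds for $K\ge3$ and Theorem~\ref{thm:rev} are new.

\section{Counterfactual Learning with Gibbs Policies}

Each input $x$ has $K\ge2$ candidate outputs with features $\phi(x,y)\in\R^d$, $d\ge2$. The Gibbs policy with weights $w\in\R^d$ is $\pi_w(y|x)\propto e^{w\cdot\phi(x,y)}$. A log $\D$ consists of $n\ge2$ tuples $(x_t,y_t,\delta_t)$ with rewards $\delta_t\in[0,1]$ and propensities $\mu_t\in(0,1]$. The reweighted objective is
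\[
\hat V(w)=\sum_{t=1}^n\delta_t\bar\rho_t(w),\qquad
\bar\rho_t(w)=\frac{\pi_w(y_t|x_t)/\mu_t}{\sum_{s=1}^n\pi_w(y_s|x_s)/\mu_s}.
\]
It is called IPS+R under stochastic logging, and DPM+R under deterministic logging, where $\mu_t=1$. In the latter case, a reward model $\hat\delta$ and a scalar $\hat c$ give the doubly controlled objective
\begin{equation}\label{eq:dc}
\hat V_{\hat c\,\mathrm{DC}}(w)=\hat V(w)+\hat c\Big[\frac1n\sum_{t}\sum_y\hat\delta(x_t,y)\pi_w(y|x_t)-\sum_t\hat\delta(x_t,y_t)\bar\rho_t(w)\Big].
\end{equation}
We move the logged output to the front of each candidate list and write $\phi_{t,1},\dots,\phi_{t,K}$ for the resulting array of features. The index $t$ is dropped for a generic tuple.

In the \emph{Gaussian model}, all vectors $\phi(x_t,y)$ are independent $N(0,I_d)$, and outputs are drawn from $\pi_{\beta w_0}$, where $|w_0|=1$ and $\beta\in[0,\infty]$. For $\beta=\infty$ the candidate maximizing $w_0\cdot\phi$ is logged. We decompose
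\[
\phi_{t,y}=u_{t,y}w_0+\xi_{t,y},\qquad \xi_{t,y}\perp w_0,\qquad R_t=\max_yu_{t,y}-\min_yu_{t,y}.
\]
Logging depends only on the \emph{scores} $u_{t,y}$. Hence the $\xi_{t,y}$ are independent standard Gaussian vectors in $w_0^\perp$, independent of all scores. We write $\Phi$ for the normal distribution function and $\bar\Phi=1-\Phi$. ``With high probability'' means with probability tending to one.

We use three standard tools. The first is Gaussian concentration together with Sudakov's inequality \citep{BLM}. A $1$-Lipschitz function of a standard Gaussian vector $G$ deviates from its mean by $s$ in a given direction with probability at most $e^{-s^2/2}$. If $U$ is a finite set of unit vectors at pairwise distance at least $r$, then $\E\max_{w\in U}w\cdot G$ is at least an absolute constant times $r\sqrt{\ln|U|}$. So, for an absolute $c_0\in(0,1)$,
\begin{equation}\label{eq:sud}
\PP\Big(\max_{w\in U}w\cdot G\le c_0r\sqrt{\ln|U|}\Big)\le|U|^{-c_0r^2}.
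\end{equation}

The second is the $\epsilon$-net theorem \citep{BEHW}. For a class of sets with growth function $\Pi$, the probability that $m\ge8/\epsilon$ independent sample points all miss some member of probability greater than $\epsilon$ is at most $2\Pi(2m)2^{-\epsilon m/2}$.

The third is the min-max inequality of \citet{Gordon}, in the form given by \citet{TOH}. If the matrix $Z$ and the vectors $G,H$ have independent standard normal entries, $\lambda$ and $v$ range over compact sets, and $\psi$ is continuous, then
\[
\PP\big(\min_\lambda\max_v[\lambda^\top Zv+\psi(\lambda,v)]<0\big)\le
2\PP\big(\min_\lambda\max_v[\,|v|\lambda\cdot G+|\lambda|v\cdot H+\psi(\lambda,v)]\le0\big).
\]
We apply it to feasibility, as \citet{Stojnic} does. If $Zv\ge\ell$ has no solution with $|v|\le1$, convex separation gives a unit vector $\lambda\ge0$ with $\max_{|v|=1}\lambda^\top Zv<\lambda\cdot\ell$. Therefore, for fixed $\ell$,
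\begin{equation}\label{eq:gordon}
\PP(\text{no $v$ with $|v|\le1$ satisfies }Zv\ge\ell)\le2\PP\big(|(\ell-G)_+|\ge|H|\big).
\end{equation}

\section{Degenerate Behaviour of Reweighted Objectives}

Let $\delta_{max}$ be the highest logged reward and $\D^{max}$ the set of tuples that attain it. The degenerate policies of \citet{LGR} have objective value $\delta_{max}$. A Gibbs policy approaches this value exactly when the total weight $\bar\rho_t$ outside $\D^{max}$ tends to zero. Whether that is possible depends on how far each logged output falls behind its best competitor.

\begin{definition}
The log is \emph{degenerate} if $\sup_w\hat V(w)=\delta_{max}$. The \emph{deficit} of tuple $t$ is
\[
g_t(w)=\max_{1\le y\le K}w\cdot(\phi_{t,y}-\phi_{t,1})\ge0 .
\]
Tuple $t$ \emph{covers} $w$ if $g_t(w)=0$. It is \emph{isolable} if some $w$ satisfies $g_t(w)<g_s(w)$ for all $s\ne t$. The number of isolable tuples is $M$.
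\end{definition}

In particular, a tuple that is alone in covering some $w$ is isolable. If every $w$ is covered twice, then $M=0$.

\begin{thm}\label{thm:crit}
(a) If $\D^{max}\ne\D$, the log is degenerate if and only if some $w$ satisfies
\[
\min_{t\in\D^{max}}g_t(w)<\min_{t\notin\D^{max}}g_t(w).
\]
(b) Suppose that, given all inputs and outputs, the rewards are independent with densities on $[0,1]$ that lie between $\kappa>0$ and $1/\kappa$. Then
\[
\kappa^2\frac{\E M}n\le\PP(\text{degenerate})\le\kappa^{-2}\frac{\E M}n,\qquad
\PP(\text{not degenerate})\le\kappa^{-2}\Big(1-\frac{\E M}n\Big).
\]
\end{thm}

\begin{proof}
(a) We have $e^{-g_t(w)}/K\le\pi_w(y_t|x_t)\le e^{-g_t(w)}$, and $g_t(\lambda w)=\lambda g_t(w)$ for $\lambda>0$. If the condition holds at $w$, then $\bar\rho_t(\lambda w)\to0$ as $\lambda\to\infty$ for all $t\notin\D^{max}$. If it fails everywhere, then for each $w$ some $t\notin\D^{max}$ has the smallest deficit. For this tuple $\bar\rho_t(w)\ge\min_s\mu_s/(nK)$, so $\hat V$ is bounded away from $\delta_{max}$.

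(b) The best tuple is almost surely unique, and by (a) the log is degenerate exactly when that tuple is isolable. Given the inputs and outputs, the probability that any particular tuple is best lies between
\[
\kappa\int_0^\kappa(1-z/\kappa)^{n-1}dz=\frac{\kappa^2}n
\qquad\text{and}\qquad
\frac1\kappa\int_0^1(1-\kappa z)^{n-1}dz\le\frac1{\kappa^2n}.
\]
Sum over the isolable tuples, or over the others.
\end{proof}

The question is thus reduced to $M$, which depends on neither the rewards nor the recorded propensities. For the rest of this section we work in the Gaussian model. There $\E M/n$ is the probability that a given tuple is isolable, and it is nonincreasing in $n$. The following notion will give upper bounds on it.

\begin{definition}
For $h\ge0$, a set of tuples is \emph{$h$-rich} if for every unit vector $v\perp w_0$ it contains a tuple $t$ with $v\cdot(\xi_{t,1}-\xi_{t,y})\ge h$ for all $y\ge2$.
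\end{definition}

For such $v$ and $t$, all $\theta\ge0$ and all real $z$,
\begin{equation}\label{eq:rich}
g_t(zw_0+\theta v)=0\ \text{ if }zu_{t,1}=\max_yzu_{t,y},\qquad
g_t(-w_0+\theta v)\le(R_t-\theta h)_+ .
\end{equation}

\begin{lemma}\label{lem:rich}
Let $q=\PP(G_1-\max_{2\le y\le K}G_y\ge h)$ for independent standard normal $G_y$. Among $N$ tuples, select those whose score vector lies in a given set of probability $\alpha$. There is an absolute $C_0$ such that, if $N\alpha q\ge C_0d\ln(K/q)$, the selection is $h$-rich with probability at least $1-2e^{-N\alpha q/16}$.
\end{lemma}

\begin{proof}
By Chernoff's bound the selection has size $m\ge N\alpha/2$, except with probability $e^{-N\alpha/8}$. Condition on the scores. Each $v$ defines a set of arrays $(\xi_y)_y$ of probability $q$, by $K-1$ inequalities that are affine in $v$. Half-spaces in $\R^{d-1}$ have VC dimension $d$, so Sauer's lemma gives $\Pi(2m)\le(2emK/d)^d$. The $\epsilon$-net theorem with $\epsilon=q/2$ bounds the failure probability by $2(2emK/d)^d2^{-qm/4}$. This is at most $e^{-qm/8}$ if $C_0$ is large.
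\end{proof}

We begin with fixed $K$ and treat all temperatures at once. Exploration removes the degeneracy once the log holds about $d$ tuples in which the lowest-scoring candidate was shown. Before that point, the expected number of isolable tuples grows with the log until it reaches order $d^{(K+1)/2}$.

\begin{thm}\label{thm:fixed}
For each $K\ge2$ there are $c,C,d_0>0$ such that the following holds for $d\ge d_0$, $\beta\in[0,\infty]$ and $B=1+\beta$.

(a) If $n\ge CdB^{K-1}$, then $\PP(M=0)\ge1-e^{-d}$.

(b) If $n\le cdB^{K-1}$, then $\E M\asymp\min(n,d^{(K+1)/2})$, with constants depending only on $K$. If in addition $d\to\infty$ and $n=o(d^{(K+1)/2})$, then $\E M/n\to1$.
\end{thm}

\begin{proof}
Implied constants depend only on $K$. The range of $K$ independent standard normal variables satisfies $\PP(R\le s)\asymp\min(1,s)^{K-1}$, as is seen by conditioning on one of them.

(a) The logged output has the highest score with probability at least $1/K$. It has the lowest score with probability at least $\PP(R\le1/B)/(eK)\gtrsim B^{1-K}$. Split the log into halves. If $C$ is large, Lemma~\ref{lem:rich} shows that with probability at least $1-e^{-d}$ the tuples of each kind in each half form a $1$-rich set. By \eqref{eq:rich}, every $w$ is then covered in each half.

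(b) Let $y'$ be the lowest-scoring candidate other than the logged one, and put $a=u_1-u_{y'}$. We first show that for $s>0$ with $s\ge1/B$,
\begin{equation}\label{eq:margin}
\E[(s-a)^j;\ a\le s]\lesssim s^{K-1+j},\qquad j=0,2,4.
\end{equation}
If $\beta<1$, this follows from $a\ge-R$ and $s\ge1/2$. Let $\beta\ge1$ and $\Gamma=\max_yu_y-u_1$. If the logged score is not the lowest, then $a=R-\Gamma$. Otherwise $\Gamma=R$ and $a\ge-R$. In both cases $a\ge R-2\Gamma$. Given the unordered scores, $\PP(\Gamma>z)\le Ke^{-\beta z}$. So $\Gamma$ is conditionally stochastically dominated by $\Gamma'=(\ln K+\mathcal E)/\beta$, where $\mathcal E$ is standard exponential and independent of $R$. The left side of \eqref{eq:margin} is therefore at most
\[
\E[(s+2\Gamma')^j;\ R\le s+2\Gamma']\lesssim\E(s+2\Gamma')^{K-1+j}\lesssim s^{K-1+j}.
\]

\emph{Upper bound.} Since $M\le n$, we may assume that $n$ exceeds a large multiple of $d^{(K+1)/2}$. Let $A$ be the event that the tuples $t<n$ whose logged score is highest form a $1$-rich set. Let $\sigma\in[0,\infty]$ be the infimum of those $s$ for which $\{t<n:R_t\le s\}$ is $1$-rich. Lemma~\ref{lem:rich} gives constants $c',C'$ with
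\[
\PP(A^c)\le2e^{-c'n},\qquad \PP(\sigma>s)\le2e^{-c'ns^{K-1}}\quad\text{for }C'd/n\le s^{K-1}\le1.
\]
Integration yields $\E\min(\sigma,1)^{K-1}\lesssim d/n$.

Suppose that $A$ holds, $\sigma\le1$, and $w$ isolates tuple $n$. No other tuple covers $w$, so $w\cdot w_0<0$ by \eqref{eq:rich}. Rescale to $w=-w_0+\theta v$ with $\theta\ge0$ and a unit vector $v\perp w_0$. With $D=|\xi_{n,1}-\xi_{n,y'}|$,
\[
(a_n-\theta D)_+\le g_n(w)<\min_{t<n}g_t(w)\le(\sigma-\theta)_+ .
\]
Hence $\theta<\sigma$ and $a_n\le\sigma(1+D)$. The variables $a_n,\sigma,D$ are independent, and $\E(1+D)^{K-1}\lesssim d^{(K-1)/2}$. Applying \eqref{eq:margin} with $j=0$ and $s=\sigma(1+D)+1/B$ gives
\[
\frac{\E M}n\lesssim e^{-c'n}+\frac dn\,d^{(K-1)/2}+B^{1-K}\lesssim\frac{d^{(K+1)/2}}n .
\]

\emph{Lower bound.} Put $\theta=(cd/n)^{1/(K-1)}\ge1/B$. Define the rows of $Z$ and the entries of $\ell$ by
\[
Z_t=\frac{\xi_{t,y'}-\xi_{t,1}}{\sqrt2},\quad \ell_t=\frac{\theta-a_t}{\sqrt2\,\theta}\quad(t<n),\qquad
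Z_n=\xi_{n,1},\quad\ell_n=\frac{\sqrt d}4,
\]
where $y'$ is chosen within each tuple. Then $Z$ is a standard Gaussian $n\times(d-1)$ matrix independent of $\ell$. For $t<n$, apply \eqref{eq:margin} given $G_t$ with $s=\theta(1+\sqrt2|G_t|)$. It shows that the second and fourth moments of $(\ell_t-G_t)_+$ are $\lesssim\theta^{K-1}=cd/n$. For small $c$, the sum $\sum_{t<n}(\ell_t-G_t)_+^2$ thus has mean at most $d/16$ and variance $O(d)$. By Chebyshev's inequality, $|(\ell-G)_+|^2\le d/4<|H|^2$ with probability $1-O(1/d)$.

By \eqref{eq:gordon}, with probability $1-O(1/d)$ the system $Zv\ge\ell$ has a solution $v\perp w_0$ with $|v|\le1$. Take the shortest one and set $w=-w_0+\theta v$. For $t<n$,
\[
g_t(w)\ge a_t+\sqrt2\,\theta Z_t\cdot v\ge\theta>0 .
\]
The vector $v$ is independent of $\xi_{n,2},\dots,\xi_{n,K}$. So, except with further probability $O(1/d)$, we have $v\cdot\xi_{n,y}\le\sqrt d/8$ for all $y\ge2$, and hence $g_n(w)\le(R_n-\theta\sqrt d/8)_+$. The events used so far are independent of $R_n$. Therefore
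\[
\E M/n\ge(1-O(1/d))\,\PP(R\le\theta\sqrt d/8).
\]
Since $(\theta\sqrt d)^{K-1}=cd^{(K+1)/2}/n$, both remaining claims follow.
\end{proof}

Combine this with Theorem~\ref{thm:crit}(b) and the monotonicity of $\E M/n$. For fixed $\kappa$ and $d\to\infty$, the probability of degeneracy tends to $1$ when $n/(d\min(B,\sqrt d)^{K-1})\to0$, and to $0$ when this ratio tends to infinity. In this sense a stochastic logging policy with $\beta\ge\sqrt d$ is no better than a deterministic one.

Structured prediction involves many candidates, and there the transition can be located exactly. Below the threshold of the next theorem, the log is degenerate for \emph{every} assignment of rewards. Above it, the log is degenerate for no assignment with a unique best tuple.

\begin{thm}\label{thm:sharp}
Fix $\beta\in[0,\infty)$ and $\varepsilon\in(0,1)$. Let $K\to\infty$ and $d\ge(\ln K)^2$, and put
\[
n^*=\nu\,Kd\,e^{\beta\sqrt{2\ln K}+\beta^2/2}\ln\ln K,\qquad
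\nu=\begin{cases}1/2,&\beta=0,\\1/4,&\beta>0.\end{cases}
\]
If $n\le(1-\varepsilon)n^*$, then $\PP(M=n)\to1$. If $n\ge(1+\varepsilon)n^*$, then $\PP(M=0)\to1$.
\end{thm}

\begin{proof}
Write
\[
L=\ln K,\quad b=\sqrt{2L},\quad p=K^{-1}e^{-\beta b-\beta^2/2},\quad\lambda=\sqrt L\ln L,\quad\zeta=(\ln L)^{-1/2}.
\]
Then $pn^*=\nu d\ln L$. All estimates are uniform in $d$ and in the unit vectors involved.

\emph{Step 1: a single tuple.} Let $\PP_0$ be the law of $K$ independent standard Gaussian vectors. The law $\PP$ of a logged array has density $Ke^{\beta u_1}/\sum_ye^{\beta u_y}$ with respect to $\PP_0$, so $\PP\le K\PP_0$. Let $\Q$ be obtained from $\PP_0$ by shifting $\phi_1$ by $\beta w_0$. Then
\[
\frac{d\Q}{d\PP}=W=\frac1K\sum_ye^{\beta u_y-\beta^2/2}.
\]
Let $A=\{|W-1|\le K^{-1/4}\}$. Under $\PP_0$, $W-1$ is an average of independent centred variables with all moments finite, so its sixteenth moment is $O(K^{-8})$. Since $A$ is symmetric in the candidates, $\PP(A^c)=\PP_0(A^c)=O(K^{-4})$. By Cauchy--Schwarz, $\Q(A^c)=O(K^{-2})$. Hence for every event $E$,
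\begin{equation}\label{eq:PQ}
\PP(E)=(1+o(1))\Q(E)+O(K^{-2}).
\end{equation}

For a unit vector $w$ with $\gamma=w\cdot w_0$, put
\[
p(w)=K^{-1}e^{\beta\gamma b-\beta^2\gamma^2/2}\ \ge\ p\,e^{\beta b|w+w_0|^2/2},\qquad
S(w)=\sum_{y\ge2}e^{\lambda w\cdot(\phi_y-\phi_1)}.
\]
We claim that, under both $\PP$ and $\Q$,
\begin{equation}\label{eq:one}
\text{the events $\{g(w)=0\}$ and $\{S(w)\le\zeta\}$ have probability }(1+o(1))p(w).
\end{equation}
Let $G_*$ be the maximum of $K$ independent standard normal variables $G_y$, and let $S_*$ be the sum of $e^{\lambda(G_y-G_*)}$ over the other $K-1$ of them. Under $\Q$, the variables $w\cdot\phi_y$ are independent standard normal, except that the first has mean $\beta\gamma$. Both events force the first to be the largest. By symmetry, their $\Q$-probabilities are
\[
p(w)\,\E e^{\beta\gamma(G_*-b)}\qquad\text{and}\qquad p(w)\,\E[e^{\beta\gamma(G_*-b)};\ S_*\le\zeta].
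\]
We have $G_*-b\to0$ in probability, and Gaussian concentration makes $e^{\beta|G_*-b|}$ uniformly integrable. It remains to show $\PP(S_*\le\zeta)\to1$. With $f=\Phi'$, we have $f(z-s)\le f(z)e^{\lambda s/2}$ for $s\ge0$ and $z\le\lambda/2$. Thus
\begin{align*}
\E[S_*;\,G_*\le\lambda/2]
&=K(K-1)\int_{-\infty}^{\lambda/2}f(z)\Phi(z)^{K-2}\int_0^\infty e^{-\lambda s}f(z-s)\,ds\,dz\\
&\le\frac2\lambda K(K-1)\int f^2\Phi^{K-2}=\frac{2\E G_*}\lambda\le\frac{2b}\lambda=o(\zeta),
\end{align*}
where the identity for $\E G_*$ follows by integration by parts. Markov's inequality and \eqref{eq:PQ} give \eqref{eq:one}.

\emph{Step 2: large logs.} Let $m=\lceil(1+\varepsilon)n^*\rceil-1$. It suffices to show that $m$ tuples leave some vector uncovered with probability $o(1/m)$. Indeed, with high probability any $m$ of the first $m+1$ tuples then cover everything, so every vector is covered twice.

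Fix a unit vector $w$, and call $\{w+v:v\perp w,\ |v|\le1/\lambda\}$ its patch. Let $T$ be the set of $t\le m$ whose array lies in $A$ and satisfies $S(w)\le\zeta$. For $H\perp w$ with $|H|\le3$, put
\[
F_t(H)=\sum_{y\ge2}e^{(\lambda w+H)\cdot(\phi_{t,y}-\phi_{t,1})}\ \text{ for }t\in T,\qquad F_t(H)=1\ \text{ otherwise.}
\]
Under $\Q$, the components along $H$ are independent of those along $w$, and $e^{H\cdot(\phi_y-\phi_1)}$ has mean at most $e^{9+3\beta}$. Also $\PP\le2\Q$ on $A$. By \eqref{eq:one},
\begin{equation}\label{eq:F}
\E F_t(H)\le1-\PP(t\in T)+2e^{9+3\beta}\zeta\,\Q(S(w)\le\zeta)=1-(1-o(1))p(w).
\end{equation}

Suppose that a point $w+v$ of the patch is uncovered. For each $t\in T$ choose a difference $\phi_{t,y}-\phi_{t,1}$ that has positive inner product with $w+v$. Let $z$ be the sum of these differences and $z^\perp$ its projection on $w^\perp$. Then $\lambda w\cdot z+|z^\perp|\ge0$. Now let $H$ be uniform in the ball of radius $3$ in $w^\perp$. With probability at least $3^{-d}$ we have $H\cdot z\ge|z^\perp|$: if $z^\perp\neq0$, this holds on the unit ball centred at $2z^\perp/|z^\perp|$. Consequently
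\[
\E_H\prod_{t\le m}F_t(H)\ge\E_He^{(\lambda w+H)\cdot z}\ge3^{-d}.
\]
By Markov's inequality, independence of the tuples and \eqref{eq:F}, the patch contains an uncovered point with probability at most $3^de^{-(1-o(1))mp(w)}$.

Take a maximal $1/(2\lambda)$-separated subset of the unit sphere. Its patches meet every ray from the origin, and it has at most $(1+4\lambda)^d=e^{(1/2+o(1))d\ln L}$ points. For $\beta=0$, a union bound gives failure probability at most $e^{-(\varepsilon/2-o(1))d\ln L}$. For $\beta>0$, at most
\[
(1+4\lambda L^{-1/4}\ln L)^d=e^{(1/4+o(1))d\ln L}
\]
of the points lie within $L^{-1/4}\ln L$ of $-w_0$. These have $p(w)\ge p$, and all others have $p(w)\ge4p$ for large $K$. The failure probability is at most $e^{-(\varepsilon/4-o(1))d\ln L}$. Both bounds are $o(1/m)$, since $\ln m=O(L+\ln d)=o(d)$.

\emph{Step 3: a separated set of weights.} From now on let $n\le(1-\varepsilon)n^*$. Put $\eta=\varepsilon/16$ and $r=L^{-1/2+\eta}$. Since $r^2d\ge L^{2\eta}\max(L,\sqrt d)$,
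\begin{equation}\label{eq:small}
nK^2e^{-cr^2d}\to0\qquad\text{for every fixed }c>0.
\end{equation}
Let $\varrho=1$ if $\beta=0$, and $\varrho=L^{-1/4-\eta}$ otherwise. Let $U_0$ be a maximal $r$-separated set of unit vectors within distance $\varrho$ of $-w_0$. The projection of this cap on $w_0^\perp$ contains a ball of radius $\varrho/2$. Comparing volumes gives
\begin{equation}\label{eq:code}
\ln|U_0|\ge(d-1)\ln\frac{\varrho}{2r}\ge(1-\varepsilon/2-o(1))\,pn^*.
\end{equation}
On the cap we have $\beta(1+w\cdot w_0)=o(1/b)$, and hence $p(w)=(1+o(1))p$.

We claim that for distinct $w,w'\in U_0$ and large $K$,
\begin{equation}\label{eq:two}
\PP(g(w)=g(w')=0)\le pL^{-10}.
\end{equation}
Let $\tau=\sqrt{2L-6\ln L}=b-o(1)$. Then $(K-1)\bar\Phi(\tau)\ge L^2$. So, except with $\Q$-probability $2e^{-L^2}$, both $\max_{y\ge2}w\cdot\phi_y$ and $\max_{y\ge2}w'\cdot\phi_y$ are at least $\tau$. Covering both vectors then requires $(w+w')\cdot\phi_1/2\ge\tau$. Under $\Q$, this variable is normal with mean $-\beta+o(1/b)$ and variance at most $1-r^2/4$. The requirement has probability at most
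\[
\exp\Big(-\tfrac12\big(\tau+\beta-o(1/b)\big)^2(1+r^2/4)\Big)\le2L^3p\,e^{-L^{2\eta}/8}.
\]
Together with \eqref{eq:PQ}, this proves \eqref{eq:two}.

\emph{Step 4: many weights remain uncovered.} We add the tuples one at a time, a method used for perceptrons by \citet{Tal}. Fix $U\subseteq U_0$ with $|U|\ge e^d$. Let $X$ be the fraction of $U$ covered by a fresh tuple, and let $Y=\min(-\ln(1-X),d/2)$. By \eqref{eq:one} and \eqref{eq:two},
\[
\E X=(1+o(1))p,\qquad \E X^2\le pL^{-10}+2pe^{-d}\le2pL^{-10}.
\]
For $4\le z\le d/2$, draw $k=\lfloor e^z/2\rfloor\ge e^{z/2}$ distinct points of $U$ at random. If $Y\ge z$, they are all covered with conditional probability at least $1/2$. In that case they all have nonpositive inner product with $(\phi_2-\phi_1)/\sqrt2$. By \eqref{eq:sud} and $\PP\le K\PP_0$,
\begin{equation}\label{eq:tail}
\PP(Y\ge z)\le2Ke^{-c_0r^2z/2}.
\end{equation}
As $r^2L^2=L^{1+2\eta}$, integration gives $\E[Y^2;Y>L^2/2]=O(K^{-2})$. Moreover, $Y\le2X$ when $X\le1/2$, and $\PP(X>1/2)\le4\E X^2$. Hence
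\[
\E Y^2\le(4+L^4)\E X^2+O(K^{-2})=o(p).
\]
Since $X\ge1-e^{-Y}\ge Y-Y^2/2$, it follows that $\E Y\le(1+o(1))p$.

Let $U_t$ consist of the points of $U_0$ covered by none of the first $t$ tuples. If $|U_{t-1}|\ge e^d$, let $Y_t$ be the variable $Y$ for the set $U_{t-1}$ and tuple $t$. Otherwise let $Y_t=0$. The conditional means of the $Y_t$ given the past sum to at most $(1-\varepsilon+o(1))pn^*$. The associated martingale has variance $o(pn^*)$. So with high probability $\sum_tY_t\le(1-3\varepsilon/4)pn^*$. By \eqref{eq:tail} and \eqref{eq:small}, with high probability no $Y_t$ equals $d/2$. On these two events, \eqref{eq:code} and induction on $t$ give
\[
\ln|U_t|=\ln|U_0|-\sum_{s\le t}Y_s\ge(\varepsilon/4-o(1))\,\nu d\ln L\ge d\qquad(t\le n).
\]

\emph{Step 5: every tuple is isolable.} Let $U^{(t)}\supseteq U_n$ consist of the points of $U_0$ covered by no tuple $s\ne t$. This set is independent of tuple $t$. Condition on it, assume $|U^{(t)}|\ge e^d$, and choose $w\in U^{(t)}$ to maximize $w\cdot\phi_{t,1}$. If tuple $t$ had law $\PP_0$, then by \eqref{eq:sud} and the normal tail bound,
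\[
w\cdot\phi_{t,1}>c_0r\sqrt d\ge\max_{y\ge2}w\cdot\phi_{t,y}
\]
would fail with probability at most $Ke^{-c_0^2r^2d/2}$. Passing to $\PP$ costs a factor $K$. When the display holds, $t$ is alone in covering $w$. Therefore
\[
\PP(M<n)\le\PP(|U_n|<e^d)+nK^2e^{-c_0^2r^2d/2}\to0.\qedhere
\]
\end{proof}

The threshold of Theorem~\ref{thm:sharp} is $e^{o(d)}$. Under deterministic logging with many candidates it becomes exponential in $d$, and we can identify the exponent.

\begin{thm}\label{thm:det}
Let $\beta=\infty$, $d\to\infty$, $\ln K=o(d)$ and $\ln d/\ln K\to\chi\in[0,1)$. Fix $\varepsilon\in(0,1-\chi)$. If $\ln n\le(1-\chi-\varepsilon)d/2$, then $\E M/n\to1$. If $\ln n\ge(1-\chi+\varepsilon)d/2$, then $\E M/n\to0$.
\end{thm}

\begin{proof}
Let $b=\sqrt{2\ln K}=o(\sqrt d)$. Define $\tau_1,\tau_2$ by $K\bar\Phi(\tau_1)=16d$ and $K\bar\Phi(\tau_2)=d/\ln d$. Both equal $(\sqrt{1-\chi}+o(1))b$.

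\emph{Small logs.} Put $v=\xi_{n,1}/|\xi_{n,1}|$, $\theta=2(1+\varepsilon/4)b/\sqrt d$ and $w=-w_0+\theta v$. With high probability $R_n\le2b$, $|\xi_{n,1}|=(1+o(1))\sqrt d$ and $\max_{y\ge2}v\cdot\xi_{n,y}\le b$. Then tuple $n$ covers $w$.

Let $t<n$. By Chernoff's bound, except with probability $2e^{-2d}$, its logged score is at least $\tau_1$ and at least $d$ of its scores are at most $-\tau_1$. Let $\bar\xi$ be the mean of $\xi_{t,y}$ over the $d$ lowest-scoring candidates. If $t$ covers $w$, averaging over these candidates gives $\theta v\cdot(\xi_{t,1}-\bar\xi)\ge2\tau_1$. Given $v$ and the scores, $v\cdot(\xi_{t,1}-\bar\xi)$ is $N(0,1+1/d)$. Hence
\[
\PP(g_t(w)=0)\le2e^{-2d}+\exp\Big(-\frac{2\tau_1^2}{\theta^2(1+1/d)}\Big)\le e^{-(1-\chi-\varepsilon/2-o(1))d/2}.
\]
By a union bound, tuple $n$ is alone in covering $w$ with high probability.

\emph{Large logs.} Put $h=\sqrt{(1-\chi+\varepsilon/2)d}$, and select the tuples $t<n$ whose scores all lie in $[-\tau_2,\tau_2]$. In Lemma~\ref{lem:rich} we have
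\[
\alpha=(1-2\bar\Phi(\tau_2))^K=e^{-o(d)},\qquad q\ge\tfrac12\bar\Phi(h+b)=e^{-h^2/2-o(d)}.
\]
Thus $(n-1)\alpha q\ge e^{(\varepsilon/4-o(1))d}$, while $d\ln(K/q)=O(d^2)$. With high probability the selection is $h$-rich. By \eqref{eq:rich}, it then covers every $w$ with $w\cdot w_0\ge0$, and for all $\theta\ge0$ and unit vectors $v\perp w_0$,
\[
\min_{t<n}g_t(-w_0+\theta v)\le(2\tau_2-\theta h)_+ .
\]
Fix an integer $k>2/\varepsilon$. Let $\bar u$ and $\bar\xi$ be the means over the $k$ lowest-scoring candidates of tuple $n$. With $R'=u_{n,1}-\bar u$ and $D=|\xi_{n,1}-\bar\xi|$,
\[
g_n(-w_0+\theta v)\ge(R'-\theta D)_+ .
\]
With high probability $R'\ge2\tau_2$, because $K\bar\Phi(\tau_2)\to\infty$. Also $R'=(2+o(1))b$ and $D=(1+o(1))\sqrt{(1+1/k)d}$ with high probability. By the choice of $k$, this gives $R'/D\ge2\tau_2/h$. So $R'-\theta D\ge2\tau_2-\theta h$ at both ends of $[0,2\tau_2/h]$, and hence $(R'-\theta D)_+\ge(2\tau_2-\theta h)_+$ for all $\theta\ge0$. No $w$ isolates tuple $n$.
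\end{proof}

\section{Degenerate Behaviour under Double Control}

With continuous rewards, a large log escapes degeneracy because its best tuple is unlikely to be isolable. With clicks, many tuples share the highest reward, and one isolable tuple among them suffices. We show that under deterministic logging no amount of data then helps, and we identify the policy that is learned.

In this section $d$ and $K$ are fixed and the tuples are independent and identically distributed. The array $(\phi(x,y))_y$ has any density on $\R^{dK}$ that is positive near the origin. Let $y^+(x)$ and $y^-(x)$ maximize and minimize $w_0\cdot\phi(x,y)$, where $|w_0|=1$. The system logs $y^+(x)$. Rewards are binary, with conditional mean $\bar\delta(x,y)\in[r_0,r_1]\subset(0,1)$.

\begin{thm}\label{thm:rev}
Let $J_n=\hat V+C_n$, where $C_n$ is any function of $w$ and the log with $\sup_wC_n-\inf_wC_n\le\omega$. Let $\hat w_n$ be any estimator with $J_n(\hat w_n)\ge\sup_wJ_n-\omega'$, where $\omega+\omega'<1-r_1$. Then for every $\varepsilon>0$, with $x$ a fresh input,
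\[
\liminf_{n\to\infty}\PP\Big(\E_x\,\pi_{\hat w_n}(y^-(x)|x)\ge1-\varepsilon\Big)\ge1-(1-r_0)^d .
\]
\end{thm}

\begin{proof}
Let $v\ne-w_0$ be a unit vector. In the array $(v+w_0,0,\dots,0)$, the first candidate is the strict maximizer for both $v$ and $w_0$. This persists under positive scaling of the array, and under small changes of the array and of $v$. So $v$ has a neighbourhood such that, with positive probability, $y^+(x)$ is the strict maximizer for all vectors in it. We draw two consequences.

First, let $m(w)=\E_x\pi_w(y^+(x)|x)$ and suppose $m(w_j)\to0$. Since $m$ is continuous and positive, $|w_j|\to\infty$. By the observation above and Fatou's lemma, $-w_0$ is the only limit point of $w_j/|w_j|$. Dominated convergence gives $\E_x\pi_{w_j}(y^-(x)|x)\to1$. It therefore suffices to show that $m(\hat w_n)$ is small.

Second, finitely many of the neighbourhoods contain all unit vectors with $v\cdot w_0\ge-1/2$. So almost surely, for all large $n$, the open set $\mathcal U$ of uncovered vectors lies in the cone $\mathcal C=\{w:w\cdot w_0\le-|w|/2\}$.

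We show that $\mathcal U\subseteq\mathcal C$ forces $M\ge d$. Almost surely the differences $\phi_{t,y}-\phi_{t,1}$, $y\ge2$, are pairwise distinct and have negative inner product with $w_0$. In particular $-w_0\in\mathcal U$. Outside finitely many hyperplanes, each point of $\mathcal U$ has a unique tuple of smallest deficit, and this tuple is isolable. Let $I$ be the set of isolable tuples. By continuity, $\min_tg_t=\min_{t\in I}g_t$ on the closure $\overline{\mathcal U}$. The convex set
\[
O=\{w:\ w\cdot(\phi_{t,2}-\phi_{t,1})>0\text{ for all }t\in I\}
\]
contains $-w_0$, and $\min_{t\in I}g_t>0$ on it. Hence $O\cap\mathcal U=O\cap\overline{\mathcal U}$ is nonempty, open and closed in $O$. As $O$ is connected, $O\subseteq\mathcal U\subseteq\mathcal C$. If $|I|<d$, then $O$ contains an entire line, whereas $\mathcal C$ contains none. So $M\ge d$.

The set $I$ depends only on the features. With probability at least $1-(1-r_0)^d-o(1)$, some isolable tuple therefore has reward $1$. On this event $\sup\hat V=1$ by Theorem~\ref{thm:crit}, and so $\hat V(\hat w_n)\ge1-\omega-\omega'=r_1+\gamma$ for a fixed $\gamma>0$. Equivalently,
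\begin{equation}\label{eq:last}
\frac1n\sum_t(\delta_t-r_1-\gamma)\,\pi_{\hat w_n}(y_t|x_t)\ge0 .
\end{equation}

For fixed $w$, the summand has mean at most $-\gamma m(w)$. The averages converge to their means uniformly in $w$, for the following reason. Let $s_y$ be the logistic function of $w\cdot(\phi_y-\phi_1)$. Then
\[
\pi_w(y^+(x)|x)=\Big(1+\sum_{y\ge2}\frac{s_y}{1-s_y}\Big)^{-1},
\]
which is $1$-Lipschitz in each $s_y$. As $w$ varies, each $s_y$ ranges over a bounded VC-subgraph class. The summands thus form a bounded class with polynomial uniform covering numbers, and such a class obeys the uniform law of large numbers \citep[Theorems 2.6.7 and 2.4.3]{VW}. Now \eqref{eq:last} gives $\gamma m(\hat w_n)\le o(1)$.
\end{proof}

The choice $C_n=0$ is DPM+R. For the doubly controlled objective, the bracket in \eqref{eq:dc} is a difference of two averages of values of $\hat\delta$. If $\hat\delta$ takes values in $[r_0,r_1]$ and $|\hat c|\le1$, we may take $\omega=2(r_1-r_0)$. The theorem then applies to all sufficiently accurate maximizers whenever the click rates are at most $1/3$. This includes $\hat c=1$ with the exact reward model $\hat\delta=\bar\delta$. If $\bar\delta$ is an increasing function of the logging score, the logging system is already optimal, and $y^-$ is the worst of all policies.

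\section{Discussion}

The degeneracy found by \citet{LGR} does not require a model that can set every logged probability freely. In the Gibbs model it is governed by the isolable tuples, and we have determined how long these persist under stochastic and deterministic logging. Theorem~\ref{thm:rev} shows that double control does not in general remove the degeneracy from the objective.

Our results concern global or nearly global maximization over unbounded weights. They are consistent with the gains reported by \citet{LSR} for stochastic gradient training, and we do not analyze early stopping or norm penalties. The proof of Theorem~\ref{thm:rev} identifies the failure as the vanishing of the average probability of the logged outputs. This supports bounding that average from below, as \citet{SSJ} propose.

The thresholds are proved for independent Gaussian features, whereas the candidates in a translation lattice share most of their features. Extending the thresholds to such candidates remains open, as do the exact constants in Theorem~\ref{thm:fixed}.

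\end{document}
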